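# Counterfactual Market Shares in Panel Multinomial Choice Models with Infinite-Dimensional Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether, and how fast, the sharp bounds on a counterfactual market share close as the panel length $T$ grows in the nonseparable multinomial choice model of Gao and Li (2026). Under their pairwise time homogeneity assumption, the bounds need not close at all. For regular data with one covariate per product, they close if and only if the covariate density at the counterfactual point does not depend on the fixed effect. If homogeneity holds given the covariates of all periods, the width is $T^{-1/2+o(1)}$ for every number of products $J$, whereas two-period comparisons give only $T^{-1/J}$. Additive separability improves the width to $T^{-1+o(1)}$. We also construct a confidence interval with finite-sample coverage that attains the nonseparable rate, up to root-$N$ sampling error, without a nonparametric first stage.

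## 1 Introduction

This paper studies how much a panel of multinomial choices reveals about market shares at covariate values set by the analyst. We work in the model of Gao and Li (2026), where agent $i$'s choice in period $t$ is

$$
Y_{it}=\arg\max_{j\in\{1,\dots,J\}}u\big(X_{ijt}'\beta_0,\,A_{ij},\,\epsilon_{ijt}\big).
$$

The unknown function $u$ increases in its first argument. The fixed effects $A_{ij}$ and the errors $\epsilon_{ijt}$ may have any dimension. Gao and Li identify $\beta_0$ from two-period comparisons. They note that these comparisons do not identify counterfactual shares in a short panel, and they outline an estimator for $T\to\infty$ under further conditions on the errors. We ask what their model itself says about a counterfactual share at each panel length.

The answer depends on a distinction that disappears when $T=2$. Gao and Li require the errors of two periods to have the same distribution given the fixed effect and the covariates of *those two periods*. We call this pairwise homogeneity. Joint homogeneity conditions on the covariates of *all* periods. For regular data-generating processes, we obtain the following widths.

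| Utility | Homogeneity | Bounds | Width |
|---|---|---|---|
| Nonseparable | Pairwise | Sharp | Need not vanish (Theorem 1) |
| Nonseparable | Joint | Two-period comparisons | Order $T^{-1/J}$ (Proposition 1) |
| Nonseparable | Joint | Sharp | $T^{-1/2+o(1)}$ (Theorem 2) |
| Additive | Joint | Sharp | $T^{-1+o(1)}$ (Theorem 2) |

The first row comes from selection. Pairwise homogeneity eventually reveals the counterfactual share in a population where agents are weighted by how often they face the counterfactual covariates. Undoing these weights would use an agent's whole covariate history, on which the assumption does not let us condition. Under a rank condition, we characterize exactly when the bounds close anyway.

The gap between the second and third rows comes from utility maximization. A two-period comparison is tight only if all $J$ indices in some period are near their counterfactual values. However, a product's choice probability is a multivariate survival function of its rivals' indices. We prove that a smooth survival function is determined at a given point, among all survival functions, to accuracy $n^{-1+o(1)}$ by its values at $n$ random points, in any dimension. Only the product's own index therefore has to be matched closely.

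Our analysis has some limitations. We treat $\beta_0$ as known, and the true covariates as i.i.d. over time given the fixed effect. The upper and lower bounds in the last two rows match only up to $T^{o(1)}$. The constants depend on $J$, although the exponents in those rows do not.

The closest earlier work is Chernozhukov, Fernández-Val, Hahn and Newey (2013). They derive the rates at which bounds on average effects shrink under joint homogeneity with discrete regressors, where an agent eventually faces the counterfactual value exactly. With continuous indices this has probability zero. Chernozhukov, Deaner, Gao, Hausman and Newey (2026) estimate such effects by sieve approximation, and Botosaru, Loh and Muris (2026) characterize sharp sets at a given $T$. Manski (2007), Kitamura and Stoye (2019), and Tebaldi, Torgovitsky and Yang (2023) express sharp counterfactual bounds in random utility models as linear programs. We are not aware of earlier rates for the sharp bounds in the multinomial models considered here, or of an earlier separation of pairwise from joint homogeneity in long panels.

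Our proofs borrow several ideas. Lemma 1 is the network-flow argument of Fiorini (2004) for the theorem of Falmagne (1978). Lemma 4 uses the sparse tensor approximation of Smolyak (1963). It is related to recovery from random samples (Krieg and Ullrich, 2021) and to entirely monotone regression (Fang, Guntuboyina and Sen, 2021), where the rate depends on dimension only through logarithms. Those results concern mean-square error. We need a pointwise bound against competitors that may be discontinuous, and we obtain it from an iteration that exploits positivity.

Section 2 presents the model and the identification results. Section 3 treats inference, and Section 4 concludes. Proofs are in the appendices.

## 2 Panel Multinomial Choice Model

### 2.1 Model and Assumptions

We drop the subscript $i$ and let $J,T\ge2$. Write $X=(X_1,\dots,X_T)$ and $\delta_t=(X_{jt}'\beta_0)_{j=1}^J$. The *profile* in period $t$ is the vector of functions

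$$\omega_t=\big(u(\cdot,A_j,\epsilon_{jt})\big)_{j=1}^J .$$

For $z\in\mathbb R^J$, let $\mathrm{ch}(\omega,z)$ be the smallest $j$ that maximizes $\omega_j(z_j)$. Then $Y_t=\mathrm{ch}(\omega_t,\delta_t)$, and we write $y_{jt}=\mathbf 1\{Y_t=j\}$.

A *structure* consists of a measurable $u$ and a joint law of $(X,A,\epsilon_1,\dots,\epsilon_T)$ on standard Borel spaces. Every structure is required to satisfy Assumption 1.

**Assumption 1 (Monotonicity).** $u$ is nondecreasing in its first argument.

**Assumption 2 (Pairwise Time Homogeneity).** For all $s,t$, the errors $\epsilon_s$ and $\epsilon_t$ have the same law given $(X_s,X_t,A)$.

**Assumption 2′ (Joint Time Homogeneity).** For all $s,t$, the errors $\epsilon_s$ and $\epsilon_t$ have the same law given $(X,A)$.

Assumptions 1 and 2 are those of Gao and Li. Assumption 2′ implies Assumption 2, and neither restricts serial dependence.

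Fix counterfactual covariates with index vector $\bar\delta$. The parameter of interest is the counterfactual share of product 1,

$$\mu=\mathbb P\{\mathrm{ch}(\omega_t,\bar\delta)=1\},$$

which does not depend on $t$. It equals the parameter in Appendix E of Gao and Li when errors and covariates are independent given $A$.

The *sharp width* is the diameter of the set of values of $\mu$ over all structures that generate the observed law of $(X,Y)$ and satisfy the maintained assumptions. We denote it by $w_T^{\rm pair}$ under Assumption 2 and by $w_T^{\rm joint}$ under Assumption 2′. We write $w_T^{\rm add}$ if Assumption 2′ is combined with additivity, $\omega_{jt}(z)=z+\eta_{jt}$, as in Shi, Shum and Song (2018) and Pakes and Porter (2024).

We hold $\beta_0$ fixed throughout. Lower bounds on the widths remain valid when $\beta_0$ is unknown. Upper bounds remain valid when it is identified up to scale, for which Theorem 4 of Gao and Li gives conditions.

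The widths depend on the process that generates the data. For $S\subseteq\{1,\dots,J\}$, let $\partial_S=\prod_{k\in S}\partial/\partial z_k$. Fix a constant $M\geq1$. Call $p:[0,1]^J\to\mathbb R^J$ *regular* if $\sum_jp_j=1$ and it has continuous derivatives satisfying

$$
1/M\le(-1)^{|S|}\partial_Sp_j\le M\qquad\text{for all } j\text{ and all }S\not\ni j,\text{ including }S=\emptyset. \tag{1}
$$

We represent $X_t$ as $(\delta_t,V_t)$, where $V_t\in\mathcal V$ collects the covariate information not contained in the indices. With one covariate per product, $V_t$ is constant. Let $\mathcal N=\bar\delta+[-r_0,r_0]^J\subset(0,1)^J$, with $r_0>0$.

**Assumption 3 (Regular Data-Generating Process).** The true structure satisfies the following conditions.

(i) Given $A$, the $X_t$ are i.i.d. and independent of the errors, and the $\epsilon_t$ are identically distributed. The law of $(A,X_t,\epsilon_t)$ does not depend on $T$.

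(ii) Given $A$, $(\delta_t,V_t)$ has a density $f(z,v\mid A)$ with respect to the product of Lebesgue measure and a probability measure $\nu$. It lies in $[1/M,M]$ on a fixed set $\mathcal X$ and vanishes elsewhere, where $\mathcal N\times\mathcal V\subseteq\mathcal X\subseteq[0,1]^J\times\mathcal V$. On $\mathcal N$, its derivatives in $z$ up to order $J$ are bounded by $M$.

(iii) The choice probabilities $p^A_j(z)=\mathbb P\{\mathrm{ch}(\omega_t,z)=j\mid A\}$ are regular almost surely.

The researcher does not know that Assumption 3 holds, and competing structures need not satisfy it. The smoothness of $f$ is used only in Theorem 1.

As an example of (iii), take logit probabilities $p_j^A\propto\exp(a_jz_j+b_j)$ with agent-specific slopes and intercepts. Then $(-1)^{|S|}\partial_Sp_j^A=|S|!\,p_j^A\prod_{k\in S}a_kp_k^A$. So (iii) holds if these effects are bounded and the slopes are positive and bounded away from zero.

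We take $M$ large enough that the plain logit $p_j^\circ\propto e^{z_j}$ is regular. We write $p^X=\mathbb E[p^A\mid X]$, which is also regular, and $\mu_0$ for the true share. The positive constants $c$ and $C$ may change from line to line and never depend on $T$ or on the sample size.

### 2.2 Identification under Pairwise Time Homogeneity

Suppose that observations with $\delta_t$ near $z$ receive a weight $h(V_t)$. An agent with fixed effect $A$ then receives total weight proportional to

$$s_h(z,A)=\int h(v)f(z,v\mid A)\,\nu(dv).$$

Let $\mathcal S_z=\{s_h(z,\cdot):h\text{ bounded and measurable}\}$, a linear subspace of $L^2(A)$. Define

$$\Delta=\inf_{s\in\mathcal S_{\bar\delta}}\big(\mathbb E[(1-s(A))^2]\big)^{1/2}.$$

Thus $\Delta=0$ means that observations at $\bar\delta$ can be reweighted, possibly with signed weights, to represent the population arbitrarily well. The condition resembles the existence of a treatment bridge function in proximal causal inference (Cui et al., 2024).

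**Theorem 1 (Long-Panel Identification).** *Under Assumption 3:*

*(a) $\limsup_{T\to\infty}w_T^{\rm pair}\le2\Delta$.*

*(b) If $\dim\mathcal S_z$ is finite and constant for $z$ near $\bar\delta$, and $\Delta>0$, then $\inf_{T\ge2}w_T^{\rm pair}>0$.*

*Under the rank condition in (b), the bounds therefore close if and only if $\Delta=0$.*

If $V_t$ or $A$ takes finitely many values, then $\dim\mathcal S_z$ is bounded and lower semicontinuous. The rank condition then holds on an open dense subset of $\mathcal N$. With one covariate per product it always holds, and

$$\Delta^2=\frac{\operatorname{Var}f(\bar\delta\mid A)}{\mathbb E[f(\bar\delta\mid A)^2]}.$$

For example, let $A=\pm1$ with equal probability, let $f(z\mid A)=1+A(z_1-\tfrac12)$ on $[0,1]^J$, and let choices follow a logit. If $\bar\delta_1\ne\frac12$, the width stays above a positive constant at every panel length.

Theorem 1 does not contradict the long-panel proposal of Gao and Li, which invokes additional stationarity and weak dependence conditions. It shows that some additional condition is needed for identification. We show next that Assumption 2′ suffices.

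### 2.3 Identification under Joint Time Homogeneity

A first approach treats $\bar\delta$ as an extra period and compares it with each observed period, as in Proposition 1 of Gao and Li. Let $S_t=\{k:\bar\delta_k>\delta_{kt}\}$. Under Assumption 2′, the vector $q$ of counterfactual shares given $X$ satisfies

$$
\sum_{k\in S_t}q_k\ge\mathbb P(Y_t\in S_t\mid X),\qquad t=1,\dots,T. \tag{2}
$$

Let $w_T^{\rm two}$ be the expected length of the range of $q_1$ over probability vectors that satisfy (2).

**Proposition 1 (Two-Period Bounds).** *Under Assumption 3, $cT^{-1/J}\le w_T^{\rm two}\le CT^{-1/J}$.*

These comparisons leave most of the following product form unused:

$$
\mathbf 1\{\mathrm{ch}(\omega,z)=1\}=\prod_{k\ge2}\mathbf 1\{\omega_k(z_k)\le\omega_1(z_1)\}. \tag{3}
$$

For any law of $\omega$, equation (3) determines the sign of every mixed difference of product 1's choice probability in $(z_2,\dots,z_J)$.

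**Theorem 2 (Width of the Sharp Bounds).** *Under Assumption 3, for every $J\ge2$ and $\varepsilon>0$,*

$$cT^{-1/2}\le w_T^{\rm joint}\le CT^{-1/2+\varepsilon}.$$

*If the true structure is additive, then also*

$$cT^{-1}\le w_T^{\rm add}\le CT^{-1+\varepsilon}.$$

To see where the exponent $1/2$ comes from, keep the periods in which $\delta_{1t}$ is within $h$ of $\bar\delta_1$. There are about $Th$ of them. Treating their first index as $\bar\delta_1$ costs $O(h)$. By Lemma 4, they determine the dependence on all rival indices to within about $1/(Th)$. The two errors balance at $h=T^{-1/2}$.

For $J=2$, Proposition 1 removes the $\varepsilon$ from the first display, since $w_T^{\rm joint}\le w_T^{\rm two}$. For $J\ge3$, the two-period bounds are wider than the sharp bounds by a power of $T$. Both displays apply to the same additive data-generating process, so they also measure the cost of not imposing additivity: up to $T^{o(1)}$ factors, the required panel length is squared.

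## 3 Inference

The sharp bounds depend on $\mathbb P(Y_t\mid X_1,\dots,X_T)$, a regression whose dimension grows with $T$. Their rate can nevertheless be attained without estimating it. We use an affine statistic that trades bias against noise, following Donoho (1994) and Armstrong and Kolesár (2018).

Consider an i.i.d. sample of $N$ agents. For each agent, put $\delta_0=\bar\delta$. Let $\mathcal C\subseteq\{0,1\}^{T+1}$ consist of the vectors $(\mathbf 1\{\mathrm{ch}(\omega,\delta_t)=1\})_{t=0}^T$ generated by nondecreasing profiles. For each sign $\sigma=\pm1$, let $(\lambda_0^\sigma,\lambda^\sigma)\in\mathbb R\times\mathbb R^T$ be a measurably chosen solution of the finite linear program

$$
\max\ \lambda_0+\sum_{t=1}^T\lambda_tp_1^\circ(\delta_t)-\frac{\|\lambda\|_1}{\sqrt N}
\quad\text{subject to}\quad
\lambda_0+\sum_{t=1}^T\lambda_ta_t\le\sigma a_0\ \text{ for all }a\in\mathcal C. \tag{4}
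$$

The program uses only that agent's covariates. The logit $p^\circ$ serves to choose the weights and is not assumed to be correct. For $\alpha\in(0,\frac12)$, define

$$
L^\sigma=\frac1N\sum_{i}\Big(\lambda_{i0}^\sigma+\sum_t\lambda_{it}^\sigma y_{i1t}\Big),\qquad
s^\sigma=\sqrt{\frac{\log(4/\alpha)}{2N}}\bigg[1+\Big(\frac1N\sum_i\|\lambda_i^\sigma\|_1^2\Big)^{1/2}\bigg],
$$

and let $CI=[L^+-s^+,\ -L^-+s^-]$.

**Theorem 3 (Coverage and Length).** *For every structure satisfying Assumption 2′ and all $N$ and $T$, $\mathbb P(\mu\in CI)\ge1-\alpha$. Under Assumption 3, for every $\varepsilon>0$,*

$$\mathbb E[\operatorname{length}(CI)]\le C\big(N^{-1/2}+T^{-1/2+\varepsilon}\big).$$

Any interval with this coverage contains any two given points of the identified set with probability at least $1-2\alpha$. Its expected length is therefore at least $(1-2\alpha)w_T^{\rm joint}$, so the exponent of $T$ cannot be improved. The program (4) can be large, but coverage requires only that the weights be feasible functions of the covariates.

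## 4 Conclusion

Pairwise and joint time homogeneity coincide in two periods, yet they have different implications for counterfactual shares in long panels. Under the former, dependence between covariates and fixed effects can keep the bounds open at every panel length. Under the latter, the bounds close at a rate whose exponent depends on separability but not on the number of products. It remains open whether the $T^{o(1)}$ factors are necessary for $J\ge3$, and how best to account for estimation of $\beta_0$ in Theorem 3.

## Appendix A. Constructing Observationally Equivalent Structures

The *choice probabilities* of a law $\pi$ on profiles are $q_j(z)=\pi\{\mathrm{ch}(\omega,z)=j\}$. Let $e_j$ be the $j$th unit vector. Below, $A$ always denotes the true fixed effect.

**Lemma 1 (Representation on a Grid).** *Suppose that $q:[0,1]^J\to\mathbb R^J$ sums to one and has continuous derivatives $(-1)^{|S|}\partial_Sq_j\ge0$ for all $j$ and $S\not\ni j$. On any finite grid $Z=\prod_kZ_k\subset[0,1]^J$, $q$ equals the choice probabilities of a law on increasing profiles.*

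*Proof.* For $w\in Z$, let $\nabla_kg(w)$ be $g(w)$ minus the value of $g$ at the next higher grid point in coordinate $k$. If there is no such point, let $\nabla_kg(w)=g(w)$. Set $F_j=(\prod_{k\ne j}\nabla_k)q_j$. Then $F_j\ge0$, and telescoping gives

$$q_j(z)=\sum_{w\ge z,\ w_j=z_j}F_j(w).$$

Form a directed graph on $Z$ in which the edge $(w,j)$ lowers coordinate $j$ by one step, or leads to a sink if $w_j=\min Z_j$. Give this edge the flow $F_j(w)$. No edge enters $\{w\ge z\}$, and the flow leaving this set is $\sum_jq_j(z)=1$. By downward induction, net outflow is one at the top node and zero at every other node of $Z$. Hence the Markov chain that starts at the top and picks edges in proportion to their flows uses $(w,j)$ with probability $F_j(w)$.

If $(w,j)$ is the $n$th edge used, set $\omega_j(w_j)=-n$. Give all remaining grid values lower, distinct utilities that increase in the index, and extend piecewise linearly. Product $j$ is chosen at $z$ exactly when the path leaves $\{w\ge z\}$ by an edge $(w,j)$. This has probability $q_j(z)$. ∎

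The construction is measurable in $(q,Z)$. We always apply it to the grid generated by $\bar\delta,\delta_1,\dots,\delta_T$.

**Lemma 2 (Perturbations).** *There is a vector of polynomials $p^*$ with the following property. Let $\psi\in C^{J-1}$ have compact support in $(0,1)^J$, with all derivatives of orders $0,\dots,J-1$ bounded by $1/8$. Then some law $\pi_\psi$ on increasing profiles has choice probabilities $p^*+\psi\,(e_1-e_2)$ on $[0,1]^J$.*

*Proof.* Let $U,\tau_3,\dots,\tau_J$ be independent uniforms on $[0,1]$. For $(s,z)\in\mathbb R^2$, put

$$H(s,z)=\tfrac12+\tfrac14(s-z)+(-1)^J\partial_{\{3,\dots,J\}}\psi(s,z,\tau_3,\dots,\tau_J).$$

This function strictly increases in $s$ and strictly decreases in $z$. Let $\omega_1(z)=z$, and define $\omega_2$ by $H(\omega_2(z),z)=U$. Then $\omega_2$ is increasing and maps $[0,1]$ into $[-2,3]$. For $k\ge3$, let $\omega_k(z)=z+2k$ if $z\ge\tau_k$, and $\omega_k(z)=z-4$ otherwise.

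If $z_k\ge\tau_k$ for some $k\ge3$, the largest such $k$ is chosen. Otherwise product 1 is chosen with conditional probability $H(z_1,z_2)\in(0,1)$, and product 2 with the remaining probability. Integrating over $\tau$ gives

$$q_1(z)=\big(\tfrac12+\tfrac14(z_1-z_2)\big)\prod_{k\ge3}(1-z_k)+\psi(z).$$

The probabilities $q_1+q_2,q_3,\dots,q_J$ are polynomials that do not involve $\psi$. ∎

**Lemma 3 (Matching the Observed Law).** *For each $t$, let $\pi_t$ be a law on right-continuous nondecreasing profiles that depends measurably on $(A,X)$. Suppose that its choice probabilities at $\delta_t$ equal $p^A(\delta_t)$ almost surely. Then some structure with a constant fixed effect generates the true law of $(X,Y)$, and its period-$t$ profile has law $\mathbb E[\pi_t\mid X]$ given $X$.*

*Proof.* Draw $(A,X,Y)$ from the true structure. Then draw each $\omega_t^*$ from $\pi_t$ conditioned on $\mathrm{ch}(\omega,\delta_t)=Y_t$. Since $Y_t$ has probabilities $p^A(\delta_t)$ given $(A,X)$, the conditional law of $\omega_t^*$ given $(A,X)$ is $\pi_t$. Take $\epsilon_{jt}^*=\omega_{jt}^*$ and $u^*(z,\cdot,\epsilon)=\epsilon(z)$. ∎

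## Appendix B. Proof of Theorem 1

**Part (a).** Take an observationally equivalent structure that satisfies Assumption 2, with profiles $\omega_t^*$ and share $\mu^*$. Adjoin $A$ by drawing it from its true conditional law given $X$. Define

$$I_t=\mathbf 1\{\mathrm{ch}(\omega_t^*,\bar\delta)=1\},\qquad \bar I=\frac1T\sum_tI_t,\qquad \xi=\bar I-p_1^A(\bar\delta).$$

Then $|\xi|\le1$ and $\mathbb E\xi=\mu^*-\mu_0$.

Let $\eta=r_0T^{-1/(J+2)}$, and define

$$B^{\pm}=\bar\delta\pm\big([0,\eta]\times[-\eta,0]^{J-1}\big),\qquad b_t^\pm=\eta^{-J}\mathbf 1\{\delta_t\in B^\pm\}.$$

Monotonicity gives

$$b_t^-(I_t-y_{1t})\ge0\ge b_t^+(I_t-y_{1t}). \tag{5}$$

Fix a bounded $h$ and write $s_h=s_h(\bar\delta,A)$. Assumption 2 implies $\mathbb E[b_t^\pm h(V_t)I_t]=\mathbb E[b_t^\pm h(V_t)\bar I]$. Given $A$, the average $T^{-1}\sum_tb_t^\pm h(V_t)$ has mean $s_h+O(\eta)$ and variance $O(1/(T\eta^J))=O(\eta^2)$. The observable moment $\mathbb E[b_t^\pm h(V_t)y_{1t}]$ equals $\mathbb E[p_1^A(\bar\delta)s_h]+O(\eta)$. Therefore

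$$D^\pm(h):=\frac1T\sum_t\mathbb E\big[b_t^\pm h(V_t)(I_t-y_{1t})\big]=\mathbb E[\xi s_h]+O(\eta),$$

uniformly over the competing structures.

With $h\equiv1$, (5) gives $D^-(1)\ge0\ge D^+(1)$. These two numbers differ by $O(\eta)$, so $D^-(1)=O(\eta)$. For general $h$, (5) gives $|D^-(h)|\le\|h\|_\infty D^-(1)$. Hence $\mathbb E[\xi s_h]=O(\eta)$, and

$$|\mu^*-\mu_0|\le\mathbb E|1-s_h|+O(\eta).$$

Let $T\to\infty$, and then take the infimum over $h$.

**Part (b).** We construct a perturbation that leaves observed choices unchanged, is symmetric in each pair of periods, and moves $\mu$.

Let $K=\dim\mathcal S_{\bar\delta}$. Choose a basis $\phi_l(A)=s_{h_l}(\bar\delta,A)$, $l=1,\dots,K$, and put $\phi_0=1$. The $K\times K$ matrix with entries $\mathbb E[s_{h_m}(z,A)\phi_l(A)]$ is a Gram matrix at $z=\bar\delta$, so it is invertible nearby. By the rank condition, the functions $s_{h_m}(z,\cdot)$ then form a basis of $\mathcal S_z$. Solving a linear system gives $C^{J-1}$ functions $\gamma_l$ near $\bar\delta$, with $\gamma_0=1$, such that

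$$\phi(z,\cdot):=\sum_{l=0}^K\gamma_l(z)\phi_l\quad\text{is orthogonal to }\mathcal S_z.$$

At $z=\bar\delta$ this is the residual from projecting $1$ on $\mathcal S_{\bar\delta}$. Thus $\mathbb E\phi(\bar\delta,A)=\Delta^2$.

Let $\chi$ be a smooth function with compact support inside this neighborhood and $\chi(\bar\delta)=1$. Write $f(x)=\mathbb Ef(x\mid A)$ and $\rho_l(x)=\mathbb E[\phi_l(A)\mid X_t=x]$. For $0\le l,m\le K$, define

$$\psi_{lm}=\chi\gamma_l\gamma_m,\qquad a_{lm,t}=\phi_l(A)\,\rho_m(X_t)\,\frac{f(X_t)}{f(X_t\mid A)}.$$

The coefficients $a_{lm,t}$ are bounded and have three properties.

First, orthogonality gives $\mathbb E[\phi(z,A)f(z,v\mid A)]=0$ for $\nu$-almost every $v$. Thus $\chi(\delta_t)\sum_m\gamma_m(\delta_t)\rho_m(X_t)=0$, and

$$\sum_{l,m}a_{lm,t}\psi_{lm}(\delta_t)=0\quad\text{almost surely}. \tag{6}$$

Second, let $f_2$ be the joint density of $(X_t,X_s)$ for $s\ne t$, which is symmetric. Bayes' rule gives

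$$\mathbb E[a_{lm,t}\mid X_t,X_s]=\frac{f(X_t)f(X_s)}{f_2(X_t,X_s)}\,\rho_l(X_s)\rho_m(X_t)=\mathbb E[a_{ml,s}\mid X_t,X_s]. \tag{7}$$

Third, $\mathbb Ea_{lm,t}=\mathbb E\phi_l\,\mathbb E\phi_m$, so

$$\mathbb E\sum_{l,m}a_{lm,t}\psi_{lm}(\bar\delta)=\big(\mathbb E\phi(\bar\delta,A)\big)^2=\Delta^4. \tag{8}$$

By (1), there is a constant $\kappa\in(0,1)$ such that $(p^A-\kappa p^*)/(1-\kappa)$ satisfies the hypotheses of Lemma 1. Let $\pi^{A,X}$ be the resulting law. Choose $\theta>0$ so small that $\theta|a_{lm,t}|\le1$ and Lemma 2 applies to every $\pm\theta\psi_{lm}$. Neither constant depends on $T$. Set

$$
\pi_t=(1-\kappa)\pi^{A,X}+\frac{\kappa}{(K+1)^2}\sum_{l,m}\Big[\frac{1+\theta a_{lm,t}}2\,\pi_{\theta\psi_{lm}}+\frac{1-\theta a_{lm,t}}2\,\pi_{-\theta\psi_{lm}}\Big].
$$

On the grid, its choice probabilities are

$$p^A(z)+\frac{\kappa\theta^2}{(K+1)^2}\sum_{l,m}a_{lm,t}\psi_{lm}(z)\,(e_1-e_2).$$

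By (6), Lemma 3 gives an observationally equivalent structure. The term $\pi^{A,X}$ is common to all periods. The laws $\pi_{\pm\theta\psi_{lm}}$ are nonrandom and symmetric in $(l,m)$. So (7) gives $\mathbb E[\pi_t\mid X_t,X_s]=\mathbb E[\pi_s\mid X_t,X_s]$, which is Assumption 2 for this structure. By (8), its share is

$$\mu_0+\kappa\theta^2\Delta^4/(K+1)^2$$

for every $T$. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

### Proof of Proposition 1

A period with $S_t=\{1\}$ gives $q_1\ge p_1^X(\delta_t)$. A period with $S_t=\{2,\dots,J\}$ gives $q_1\le p_1^X(\delta_t)$. For $h\le r_0$, the probability that no period of a given kind lies within sup-distance $h$ of $\bar\delta$ is at most $\exp(-Th^J/M)$. Since $p^X$ is Lipschitz and shares lie in $[0,1]$, integrating this tail gives the upper bound.

For the lower bound, let $S$ be a nonempty proper set of products. By (1) and adding up, $\sum_{k\in S}p_k^X$ has derivative at least $1/M$ in each coordinate in $S$, and at most $-1/M$ in each other coordinate. Thus $q=p^X(\bar\delta)$ satisfies every nontrivial inequality in (2) with slack at least $\|\delta_t-\bar\delta\|_\infty/M$. With probability at least $1/2$, all these distances exceed $h=\frac12(2MT)^{-1/J}$. In that case $p^X(\bar\delta)+(h/M)(e_1-e_2)$ is also feasible. ∎

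### Two Lemmas

Let $G$ be a function of $d$ variables, and let $S\subseteq\{1,\dots,d\}$ be nonempty. Its *$S$-increment* over $\prod_{i\in S}[u_i,v_i]$ is obtained by differencing between $u_i$ and $v_i$ in every coordinate $i\in S$, holding the other coordinates fixed. Increments add when a box is subdivided.

Call $G$ *entirely monotone* if all its increments are nonnegative. Call $F$ *$M$-smooth* if each of its increments is at most $M\prod_{i\in S}(v_i-u_i)$ in absolute value.

**Lemma 4 (Recovery from Random Points).** *Let $Q_0=[-\frac12,\frac12]^d$, $\varepsilon>0$ and $r\ge0$. Let $U_1,\dots,U_n$ and $U_1',\dots,U_n'$ each be an i.i.d. uniform sample from $Q_0$. With probability at least $1/2$, the following holds simultaneously for all entirely monotone $G:Q_0\to[0,1]$ and all $M$-smooth $F:Q_0\to[0,1]$. If $g=G-F$ satisfies $g(U_i)\le r$ and $g(U_i')\ge-r$ for all $i$, then*

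$$|g(0)|\le C(r+n^{-1+\varepsilon}),$$

*where $C$ depends only on $(d,M,\varepsilon)$.*

*Proof.* Fix an integer $K\ge d$ with $(K-d)/(K+3)\ge1-\varepsilon$, and let $b=\lfloor n^{1/(K+3)}\rfloor$. By increasing $C$, we may assume that $b$ exceeds any given constant. We show that the mass of $|g|$ above a threshold falls by a factor of order $b$ each time the threshold is multiplied by a constant and the cube is shrunk.

Let $Q$ be a half-open cube whose concentric triple $3Q$ lies in $Q_0$. For $k\in\{0,1,\dots\}^d$, write $|k|=\sum_ik_i$. Let $\mathcal P_k$ be the partition of $Q$ that cuts side $i$ into $b^{k_i}$ equal intervals, and let $E_k$ average a function over its cells.

Let $\mathcal H(B)$ be the set of functions $\sum_{|k|\le K}\psi_k$, where $\psi_k$ is constant on the cells of $\mathcal P_k$ and zero outside $Q$, and $\sum_k\int|\psi_k|\le B$.

*Step 1: Approximation.* Let $\tau\ge b^{-(K-d)}$ and $H=\int_{3Q}(|g|-\tau)_+$. We claim that there are $\psi,e\in\mathcal H(C_1H)$ such that

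$$
e\ge0,\qquad |g-\psi|\le e+C_1\tau\ \text{ on }Q,\qquad \int e\le C_1H/b, \tag{9}
$$

where $C_1$ depends only on $(d,M,K)$.

In one coordinate, put $D_0=E_0$, $D_m=E_m-E_{m-1}$ for $1\le m\le K$, and $D_{K+1}=\mathrm{Id}-E_K$. Let $D_k$ be the tensor product of the $D_{k_i}$. Then

$$g=\sum_{k\in\{0,\dots,K+1\}^d}D_kg\quad\text{on }Q.$$

The terms with $|k|\le K$ add up to $\sum_{|k|\le K}c_kE_kg$, with $|c_k|\le2^d$. Define

$$\psi=\sum_{|k|\le K}c_k\operatorname{sign}(E_kg)\,(|E_kg|-\tau)_+.$$

It differs from that sum by at most $C\tau$. By Jensen's inequality, $\psi\in\mathcal H(CH)$.

Now fix a term with $|k|>K$, and let $S=\{i:k_i\ge1\}$. Choose $l$ such that $|l|=K+1-d$, $0\le l_i\le k_i-1$ for $i\in S$, and $l_i=0$ otherwise. For a cell $R$, let $m(R)\ge0$ be the $S$-increment of $G$ over its sides in $S$, averaged over the other coordinates.

For $z\in R\in\mathcal P_l$ and $i\in S$, the operator $D_{k_i}$ averages differences between two points on side $i$ of $R$. Hence $D_kG(z)$ is an average of signed $S$-increments over sub-boxes of $R$. It follows that

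$$|D_kG(z)|\le m(R),\qquad |D_kF(z)|\le Mb^{-|l|}\le M\tau. \tag{10}$$

Obtain $l'$ from $l$ by lowering one positive entry by one, so that $|l'|=K-d$. Each $R'\in\mathcal P_{l'}$ is the union of $b$ cells $R\in\mathcal P_l$, and $m(R')=\sum_{R\subset R'}m(R)$.

To bound $m(R')$, enlarge each side $i\in S$ of $R'$. Draw its new endpoints independently and uniformly from the two adjacent intervals of the same length. The increment of $G$ can only increase. The increment of $F$ over the enlarged box is at most $3^dMb^{-(K-d)}\le3^dM\tau$. Taking expectations gives

$$m(R')\le3^dM\tau+\sum_{R''}\frac1{|R''|}\int_{R''}|g|.$$

Here $R''\subset3Q$ ranges over the $2^{|S|}$ translates of $R'$ by plus or minus one side length in every coordinate in $S$. With $C_0=3^dM+2^d$, we obtain

$$|R'|\,\big(m(R')-C_0\tau\big)_+\le\sum_{R''}\int_{R''}(|g|-\tau)_+ .$$

Define $e^{(k)}=(m(R)-C_0\tau)_+$ on each $R\in\mathcal P_l$. Because the $m(R)$ are nonnegative,

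$$\sum_{R\subset R'}\big(m(R)-C_0\tau\big)_+\le\big(m(R')-C_0\tau\big)_+ .$$

Also $|R|=|R'|/b$. For each choice of signs, the translates of different cells $R'$ are disjoint. Therefore $\int e^{(k)}\le2^dH/b$.

By (10), $|D_kg|\le e^{(k)}+(C_0+M)\tau$. Since $|l|\le K$, the function $e=\sum_{|k|>K}e^{(k)}$ lies in $\mathcal H(CH/b)$. This proves (9).

*Step 2: Sampling.* For nonrandom $B,a\ge0$, let

$$Z=\sup_{\varphi\in\mathcal H(B)}\Big|\int(\varphi-a)_+-\frac1n\sum_i(\varphi(U_i)-a)_+\Big|.$$

Let $\sigma_i$ be independent random signs. The map $y\mapsto(y-a)_+$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction (van der Vaart and Wellner, 1996, Lemma 2.3.1; Ledoux and Talagrand, 1991, Theorem 4.12) give the first inequality below, and the definition of $\mathcal H(B)$ gives the second:

$$
\mathbb EZ\le4\,\mathbb E\sup_{\varphi\in\mathcal H(B)}\Big|\frac1n\sum_i\sigma_i\varphi(U_i)\Big|
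\le4B\,\mathbb E\max_R\Big|\frac1n\sum_i\frac{\sigma_i\mathbf 1_R(U_i)}{|R|}\Big|.
$$

The maximum is over the at most $Cb^K$ cells of the partitions with $|k|\le K$. The summands are centered, and their magnitudes and variances are at most $b^K/|Q|$. Bernstein's maximal inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.9–2.2.10) and $n\ge b^{K+3}$ yield

$$
\mathbb EZ\le CB\Big(\sqrt{\frac{b^K\log b}{n}}+\frac{b^K\log b}{n}\Big)\le\frac{CB}{b}, \tag{11}
$$

where $C$ may depend on $|Q|$.

*Step 3: Iteration.* Let $L=K(d+1)$. For $m=0,\dots,L$, put

$$Q_m=3^{-m}Q_0,\qquad \tau_m=(2C_1+1)^m\big(r+b^{-(K-d)}\big),\qquad B_m=(C_2/b)^m,$$

where $C_2$ is chosen below. For each $m<L$, apply (11) to both samples with $Q=Q_{m+1}$, $B=2C_1B_m$ and $a=(C_1+1)\tau_m$. By Markov's inequality, with probability at least $1/2$, each of these $2L$ suprema is at most $C_3B_m/b$. The constant $C_3$ does not depend on $C_2$. We work on this event, which does not depend on $G$ or $F$.

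We claim that

$$\int_{Q_m}(|g|-\tau_m)_+\le B_m\qquad\text{for }m=0,\dots,L. \tag{12}$$

This holds for $m=0$ because $|g|\le1$. Suppose it holds for some $m<L$, and apply (9) with $Q=Q_{m+1}$ and $\tau=\tau_m$. At each $U_i\in Q$,

$$\psi-e\le g+C_1\tau_m\le r+C_1\tau_m\le a.$$

So $(\psi-e-a)_+$ vanishes on the sample. Since $\psi-e\in\mathcal H(2C_1B_m)$, its integral is at most $C_3B_m/b$. By (9) again,

$$(g-\tau_{m+1})_+\le(\psi-e-a)_++2e\quad\text{on }Q.$$

Thus $\int_Q(g-\tau_{m+1})_+\le(C_3+2C_1)B_m/b$. The same argument with $-g$, $-\psi$ and the sample $U_i'$ bounds the negative side. Taking $C_2=2(C_3+2C_1)$ proves (12).

*Step 4: The value at zero.* Let $h=b^{-K}$. For large $b$, $[-h,h]^d\subset Q_L$. Since $G$ is nondecreasing and $F$ is Lipschitz, we have $g\ge g(0)-dMh$ on $[0,h]^d$ and $g\le g(0)+dMh$ on $[-h,0]^d$. By (12),

$$h^d\big(|g(0)|-dMh-\tau_L\big)_+\le B_L=C_2^Lh^{d+1}.$$

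Hence $|g(0)|\le C(r+b^{-(K-d)})\le C(r+n^{-1+\varepsilon})$. ∎

**Lemma 5 (Stability of the Counterfactual).** *Let Assumption 3 hold, and fix $\varepsilon>0$ and $r\ge0$. With probability at least $1-C/T$ over $X$, the following holds for every regular $p$ and the choice probabilities $q$ of every law on nondecreasing profiles:*

$$\max_{1\le t\le T}|q_1(\delta_t)-p_1(\delta_t)|\le r\quad\Longrightarrow\quad|q_1(\bar\delta)-p_1(\bar\delta)|\le C(r+T^{-1/2+\varepsilon}).$$

*If $p$ and $q$ both come from additive profiles, $T^{-1/2+\varepsilon}$ can be replaced by $T^{-1+\varepsilon}$. The constant $C$ does not depend on $r$.*

*Proof.* Let $d=J-1$. On $Q_0$, define

$$G(z)=q_1(\bar\delta_1,\bar\delta_{-1}-r_0z),\qquad F(z)=p_1(\bar\delta_1,\bar\delta_{-1}-r_0z).$$

By (3), $G$ is a mixture of products of nondecreasing indicators, so it is entirely monotone. By (1), $F$ is $M$-smooth.

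Let $h=r_0T^{-1/2}$, and consider the two slabs

$$[\bar\delta_1,\bar\delta_1+h]\times(\bar\delta_{-1}-r_0Q_0)\qquad\text{and}\qquad[\bar\delta_1-h,\bar\delta_1]\times(\bar\delta_{-1}-r_0Q_0).$$

In its first argument, $q_1$ is nondecreasing, and $p_1$ is $JM$-Lipschitz by adding up. A period in the first slab therefore gives a point of $Q_0$ at which $G-F\le r+JMh$. A period in the second gives a point at which $G-F\ge-r-JMh$.

Given $A$, the law of $\delta_t$ can be written as a mixture that puts weight $cT^{-1/2}$ on the uniform law of each slab. By a binomial tail bound, each of these components is drawn at least $c\sqrt T/2$ times, except with probability $O(1/T)$.

Divide these draws into $\lceil\log_2T\rceil$ independent batches, each with $n\asymp\sqrt T/\log T$ points from each slab. The event in Lemma 4, with tolerance $r+JMh$, fails for all batches with probability at most $1/T$. Since $\varepsilon$ is arbitrary, the first claim follows.

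In the additive case, $p$ and $q$ are unchanged when the same number is added to all indices. We may therefore replace $\delta_t$ by $\delta_t-(\delta_{1t}-\bar\delta_1)(1,\dots,1)$. Its first coordinate is $\bar\delta_1$. Given $A$, its other coordinates have density at least $r_0/M$ on $\bar\delta_{-1}-r_0Q_0$. The same argument applies with tolerance $r$ and $n\asymp T/\log T$. ∎

### Main Proof of Theorem 2

*Upper bounds.* In an observationally equivalent structure satisfying Assumption 2′, the law of the profile given $X$ does not depend on $t$. Its choice probabilities $q^X$ satisfy $q^X(\delta_t)=p^X(\delta_t)$ for all $t$, almost surely. Its share satisfies

$$|\mu^*-\mu_0|\le\mathbb E|q_1^X(\bar\delta)-p_1^X(\bar\delta)|.$$

Lemma 5 with $r=0$ gives both upper bounds.

*Nonseparable lower bound.* Let $\zeta$ be smooth and supported in $[-1,1]^2$, with $\zeta(0)=1$. Put $h=(8MT)^{-1/2}$ and

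$$\psi(z)=c\,h\,\zeta\Big(\frac{z_1-\bar\delta_1}h,\frac{z_2-\bar\delta_2}h\Big).$$

Adding $\psi\,(e_1-e_2)$ to $p^A$ changes only four of the functions in (1), namely $p_1$, $p_2$, $\partial_2p_1$ and $\partial_1p_2$. For small $c$, each changes by at most $1/M$. So Lemma 1 applies to the sum.

Let $\mathcal E$ be the event that $\psi(\delta_t)=0$ for all $t$. Its probability is at least $1-4MTh^2=1/2$. In every period, use the law that Lemma 1 assigns to $p^A+\mathbf 1_{\mathcal E}\,\psi\,(e_1-e_2)$. Lemma 3 gives an observationally equivalent structure that satisfies Assumption 2′. Its share exceeds $\mu_0$ by at least $ch/2$.

*Additive lower bound.* Let $h=r_0/(2MT)$. Replace the true vector $\eta_t$ by $\eta_t+he_1$ whenever doing so changes the implied choice at none of $\delta_1,\dots,\delta_T$. Otherwise leave it unchanged. Observed choices are preserved. The same $X$-dependent map is applied in each period, so Assumption 2′ is preserved too.

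Given $(A,\eta_t)$, the shift changes the choice at a given $\delta_s$ with probability at most $Mh$. It is therefore made with conditional probability at least $1/2$. The share of product 1 at $\bar\delta$ rises by at least

$$\tfrac12\,\mathbb E\big[p_1^A(\bar\delta+he_1)-p_1^A(\bar\delta)\big]\ge\frac h{2M}.\qquad∎$$

## Appendix D. Proof of Theorem 3

*Coverage.* Let $q^X$ be the choice probabilities of the profile's law given $X$, which is common to all periods. Integrating the constraint in (4) gives

$$\mathbb E\Big[\lambda_0^\sigma+\sum_t\lambda_t^\sigma y_{1t}\,\Big|\,X\Big]\le\sigma q_1^X(\bar\delta).$$

Given all covariates, the summands of $L^\sigma$ are independent, with ranges of length at most $\|\lambda_i^\sigma\|_1$. The variables $q_1^{X_i}(\bar\delta)$ are i.i.d. in $[0,1]$ with mean $\mu$. Apply Hoeffding's inequality to each of these two averages, with error probability $\alpha/4$. This gives $\mathbb P(L^\sigma-s^\sigma>\sigma\mu)\le\alpha/2$ for each sign.

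*Length.* Put $r=N^{-1/2}$. For one agent and one sign, define

$$\Gamma^\sigma(p)=\sigma p_1(\bar\delta)-\lambda_0^\sigma-\sum_t\lambda_t^\sigma p_1(\delta_t).$$

This is affine in $p$. It is nonnegative whenever $p$ satisfies the hypotheses of Lemma 1.

By linear programming duality, the maximum in (4) is attained and equals

$$\min\big\{\sigma a_0:\ a\in\operatorname{conv}\mathcal C,\ |a_t-p_1^\circ(\delta_t)|\le r\text{ for }1\le t\le T\big\}.$$

This problem is feasible because $p^\circ$ comes from a law on profiles. Subtracting its value from $\sigma p_1^\circ(\bar\delta)$ gives

$$R^\sigma:=\Gamma^\sigma(p^\circ)+r\|\lambda^\sigma\|_1\in[0,1].$$

Every point of $\operatorname{conv}\mathcal C$ comes from a law on profiles. Lemma 5 with $p=p^\circ$ therefore implies

$$\big(\mathbb E[(R^\sigma)^2]\big)^{1/2}\le C(r+T^{-1/2+\varepsilon}). \tag{13}$$

Let $\kappa=1/(2M^2)$. By (1), $(p^\circ-\kappa p^X)/(1-\kappa)$ satisfies the hypotheses of Lemma 1. Hence

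$$0\le\Gamma^\sigma(p^X)\le\Gamma^\sigma(p^\circ)/\kappa\le R^\sigma/\kappa.$$

Given all covariates, $-L^--L^+$ has mean $N^{-1}\sum_{i,\sigma}\Gamma_i^\sigma(p^{X_i})$. Its standard deviation is at most $\sum_\sigma\big(N^{-1}\sum_i(R_i^\sigma)^2\big)^{1/2}$. In addition,

$$s^\sigma\le C\Big[r+\Big(\frac1N\sum_i(R_i^\sigma)^2\Big)^{1/2}\Big].$$

The length of $CI$ is at most $|L^-+L^+|+s^++s^-$. Taking expectations and using (13) proves the bound. ∎
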